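# A Supporting Hyperplane Approach to Optimal Moment Bounds for Generated Convex Classes of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Popescu's theorem on moment bounds for a convex class of distributions with a given generating set. The class and its generators have moment vectors with the same convex hull, and one supporting hyperplane of this hull yields both parts of the theorem. Under a Slater condition, the bound is the value of a semidefinite program whenever the dual constraints are polynomial inequalities in one parameter. An attained bound with $n$ moment constraints is attained by mixing $n+1$ generators, with limits of generators allowed in one of Popescu's four cases. Examples show that these limits are necessary, and that the term "semi-algebraic" in the original statement cannot be given its widest meaning.

## 1 Introduction

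Let $\mathcal P$ be a convex class of distributions, such as the symmetric or the unimodal ones with a given center. The sharp upper bound on the expectation of $\phi$ over $\mathcal P$, given the expectations of $f_0\equiv1,f_1,\dots,f_n$, is

$$(P)\qquad Z^*=\sup\Big\{\int\phi\,d\mu\ \Big|\ \mu\in\mathcal P,\ \int f_i\,d\mu=q_i,\ i=0,\dots,n\Big\}.$$

For the class of all distributions, the theory is classical. Richter [14] and Rogosinski [16] reduce the problem to discrete measures, Isii [5] proves duality, and Kemperman [6] develops a geometric treatment based on supporting hyperplanes. Bertsimas and Popescu [2] compute univariate bounds by semidefinite programming (SDP).

Popescu [13, Theorem 4] extends these results to classes generated by a one-parameter family $\mathcal T$. Her theorem assumes a Slater condition and has two parts:

- (a) $Z^*$ is the value of an SDP if the dual constraints are "semi-algebraic".
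- (b) If $Z^*$ is attained, it is attained by a convex combination of $n+1$ generators.

Her proof of (a) combines conic duality in paired spaces [18], a computation of the polar cone in four cases, and the SDP description of nonnegative polynomials [2, 9]. One of the cases uses two results of Choquet theory [11], including the barycentric formula for affine functions of the first Baire class. For (b), she sets up a second moment problem on the parameter interval, transfers the Slater condition and an optimal measure to it, and applies the theorems of Isii and Rogosinski.

This paper gives a proof that invokes none of these results. We show that the moment vectors of $\mathcal P$ form exactly the convex hull, in $\mathbf R^{n+1}$, of those of the generators. We then support this hull at the point that represents the bound. The coefficients of the hyperplane solve the dual problem, and Carathéodory's theorem inside the hyperplane gives the $n+1$ generators. Polar cones, extreme measures and the second moment problem all disappear. Moreover, part (b) needs neither the Slater condition nor the parametrization.

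For example, take mixtures of uniform distributions on intervals $[-t,t]$, and bound $P(X\ge2)$ given variance $1$. The generator with parameter $t>0$ has variance $x=t^2/3$ and tail probability $z=(t-2)^+/(2t)$, and $t=0$ gives the origin. Since $(t-3)^2(t+6)\ge0$, this curve lies below the line $z=x/18$, touching it at $t=0$ and $t=3$. The bound is therefore $1/18$, and these two generators attain it with weights $2/3$ and $1/3$.

We depart from the wording of [13] in two places, both justified by counterexamples in Section 4. First, we take "semi-algebraic" in the sense that the proof and the univariate applications in [13] use, namely polynomial inequalities in the parameter. Second, part (b) is false as printed under her Assumption [A3], and in that case we allow limits of generators.

The ideas we combine are known. The closest precedent is Kemperman's method [6], which we apply to generating distributions in place of points. Lemma 1 is the classical fact behind Richter's theorem; see also Ferguson [3] and Bayer and Teichmann [1]. Lemma 2 keeps the compactification that [13] credits to G. A. Edgar, but replaces the Baire class theorem by the defining identity of a mixture. The recursion in Lemma 3 is folklore, and a rational variant is analyzed in [8]. All three lemmas are proved in full. A different approach to moment problems, through extreme points, is developed by Winkler [19], Pinelis [12], and Henrion, Kružík and Weis [4]. Mixture classes are surveyed in [7].

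Section 2 states the assumptions, Section 3 contains the entire proof, and Section 4 presents the counterexamples.

## 2 The Problem and Its Assumptions

### 2.1 Notation

Let $\Omega\subseteq\mathbf R^m$ be a Borel set; in [13, Theorem 4] it is an interval. Let $f=(f_0,\dots,f_n)$ and $\phi$ be Borel functions on $\Omega$, with $f_0\equiv1$ and $q_0=1$. We write $\mathcal M^+$ for the Borel probability measures on $\Omega$ under which $f$ and $\phi$ are integrable. This set carries the weak topology, and a bar denotes closure in it. Convex hulls are denoted by $\mathbf{cx}$.

For $\mathcal T\subseteq\mathcal M^+$, the set $\mathbf{mix}(\mathcal T)$ consists of those $\mu\in\mathcal M^+$ of the form $\mu(A)=\int\tau(A)\,d\nu(\tau)$. Here $\nu$ is a probability measure on $\mathcal T$ for which the maps $\tau\mapsto\tau(A)$ are measurable. By linearity and monotone convergence, any mixture satisfies

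$$\int h\,d\mu=\int\Big(\int h\,d\tau\Big)d\nu(\tau)\tag{1}$$

for every Borel function $h$ that is nonnegative or $\mu$-integrable.

### 2.2 Assumptions

The four notions of generating set are those of [13].

**Assumption [A]** *The convex class $\mathcal P\subseteq\mathcal M^+$ and its subset $\mathcal T$ are related in one of the following ways:*

- **[A1]** $\mathcal P=\mathbf{cx}(\mathcal T)$;
- **[A2]** $\mathcal P=\mathbf{mix}(\mathcal T)$;
- **[A3]** $\mathcal P=\overline{\mathbf{cx}}(\mathcal T)$, *with $f$ and $\phi$ bounded and continuous;*
- **[A4]** $\mathcal P=\overline{\mathbf{cx}}(\mathcal T)$, *with $\mathcal T$ closed.*

The *Slater condition* requires $(q_1,\dots,q_n)$ to be interior to $\{\int(f_1,\dots,f_n)\,d\mu\mid\mu\in\mathcal P\}$. Equivalently, $q$ is interior to the cone of feasible moment vectors. The dual feasible set is

$$\Delta=\Big\{y\in\mathbf R^{n+1}\ \Big|\ \int(y'f-\phi)\,d\tau\ge0\ \ \forall\,\tau\in\mathcal T\Big\}.$$

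The next assumption makes the semi-algebraic condition of [13] precise.

**Assumption [S]** *We are given a description*

$$\Delta=\{y\mid p_j(y,t)\ge0\ \ \forall\,t\in J_j,\ j=1,\dots,r\},$$

*where each $J_j\subseteq\mathbf R$ is an interval or a point, and each $p_j$ is a polynomial of degree at most $d$ in $t$ whose coefficients are affine in $y$.*

For a family $\mathcal T=\{\mu_t\}$ indexed by an interval, [S] holds if $\int f\,d\mu_t$ and $\int\phi\,d\mu_t$ are piecewise polynomial in $t$. A constraint may be multiplied by any positive function of $t$, so [S] also covers piecewise rational data and common damping factors. We never need the measurability in $t$ required by Assumption [B] of [13].

### 2.3 Review of Standard Facts

Besides basic integration theory, the proof uses three textbook facts; see [15, §§11, 17] and [10, §II.6].

* **Supporting hyperplanes.** If $x$ is not an interior point of a nonempty convex set $C\subseteq\mathbf R^k$, then some $c\ne0$ satisfies $c'(w-x)\ge0$ for all $w\in C$.
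* **Carathéodory's theorem.** A convex combination of points in an affine space of dimension $k$ is a convex combination of at most $k+1$ of them.
* **Weak convergence.** Probability measures $\mu_k$ on a metric space converge weakly to $\mu$ if and only if $\liminf\mu_k(U)\ge\mu(U)$ for all open $U$. If $E$ is compact and metrizable, so is the space $\Pr(E)$ of its Borel probability measures.

In particular, $\tau\mapsto\tau(A)$ is lower semicontinuous on $\Pr(E)$ for open $A$. By the $\pi$–$\lambda$ theorem, it is Borel for every Borel set $A$.

## 3 Moment Bounds from One Hyperplane

### 3.1 Generating Sets and the Moment Set

Put

$$g=(f_1-q_1,\dots,f_n-q_n,\phi),\qquad G(\mu)=\int g\,d\mu\in\mathbf R^{n+1}.$$

A measure $\mu\in\mathcal P$ is feasible with objective value $z$ exactly when $G(\mu)=(0,z)$. Two lemmas determine the set $G(\mathcal P)$.

**Lemma 1** *If an integrable random vector $Y$ lies almost surely in a convex set $C\subseteq\mathbf R^k$, then $E[Y]\in C$.*

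**Proof:** We use induction on $k$, the case $k=0$ being trivial. Translate so that $E[Y]=0$, and suppose that $0\notin C$. Choose $c\neq0$ with $c'w\ge0$ on $C$. The variable $c'Y$ is nonnegative with mean zero, so $Y\in C\cap c^\perp$ almost surely. By induction $0\in C\cap c^\perp$, a contradiction. $\square$

**Lemma 2** *If $\mathcal T$ is closed in $\mathcal M^+$, then $\overline{\mathbf{cx}}(\mathcal T)\subseteq\mathbf{mix}(\mathcal T)$.*

**Proof:** Let $E=[-\infty,\infty]^m$. The open subsets of $\Omega$ are the traces of those of $E$, so $\mathcal M^+$ is a topological subspace of $\Pr(E)$. The closure $\mathcal S$ of $\mathcal T$ in $\Pr(E)$ is compact, and $\mathcal S\cap\mathcal M^+=\mathcal T$.

Applying (1) to continuous $h$ shows that the map $\nu\mapsto\int\tau\,d\nu(\tau)$ from $\Pr(\mathcal S)$ to $\Pr(E)$ is continuous. Its image is therefore compact, and it contains $\mathbf{cx}(\mathcal T)$. Hence every $\mu\in\overline{\mathbf{cx}}(\mathcal T)$ is the image of some $\nu\in\Pr(\mathcal S)$.

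Since $\mu(E\setminus\Omega)=0$ and $\int_\Omega|g|\,d\mu<\infty$, identity (1) shows that $\nu$-almost every $\tau$ has the same two properties. Thus $\nu$ is concentrated on $\mathcal S\cap\mathcal M^+=\mathcal T$. $\square$

**Proposition 1** *Under [A1], [A2] or [A4], we have $G(\mathcal P)=\mathbf{cx}(G(\mathcal T))$.*

**Proof:** The inclusion $\supseteq$ holds because $\mathcal P$ is convex. Conversely, every $\mu\in\mathcal P$ is a mixture of $\mathcal T$, by definition or by Lemma 2. So $G(\mu)=\int G(\tau)\,d\nu(\tau)$ by (1), and Lemma 1 places this mean in $\mathbf{cx}(G(\mathcal T))$. $\square$

### 3.2 Nonnegative Polynomials on an Interval

Let $J$ be an interval with endpoints $a<b$. Put $u(t)=t-a$ and $v(t)=b-t$, replacing either by the constant $1$ if its endpoint is infinite. Let $e(t)=(1,t,\dots,t^{\lfloor d/2\rfloor})'$.

**Lemma 3** *A polynomial $p$ of degree at most $d$ is nonnegative on $J$ if and only if*

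$$p=e'X_0e+u\,e'X_1e+v\,e'X_2e+uv\,e'X_3e\quad\text{for some }X_0,\dots,X_3\succeq0.\tag{2}$$

**Proof:** Sufficiency is clear. For necessity we may take $J$ closed, by continuity. We show by induction on the degree that $p$ is a sum of terms $u^iv^js^2$, with $s$ a polynomial, each of degree at most $\deg p$.

This is clear for constants. A nonconstant $p$ tends to $+\infty$ along any unbounded end of $J$, so it attains its minimum at some $t_0\in J$. Then

$$p=p(t_0)+\ell\,\tilde p,$$

where $\ell$ is $u$, $v$ or $(t-t_0)^2$, according as $t_0$ is $a$, $b$ or an interior point. The polynomial $\tilde p$ has lower degree and is nonnegative on $J\setminus\{t_0\}$, hence on $J$. This completes the induction.

Finally, absorb even powers of $u$ and $v$ into $s^2$. Each $s$ has degree at most $d/2$, so $s^2=e'cc'e$ for some vector $c$. Collecting terms gives (2). $\square$

### 3.3 The Main Result

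**Theorem 1 (Popescu's Moment Bounds)** *Let Problem (P) satisfy Assumption [A].*

(a) *Under the Slater condition, $Z^*=\inf\{y'q\mid y\in\Delta\}$, and the infimum is attained when finite. If [S] also holds, then $Z^*$ is the value of an explicit SDP with $n+1$ scalar variables, at most $4r$ matrix variables of order $\lfloor d/2\rfloor+1$, and at most $r(d+3)$ linear constraints.*

(b) *If $Z^*$ is attained, it is attained by a convex combination of at most $n+1$ members of $\mathcal T$ in cases [A1], [A2] and [A4], and of $\overline{\mathcal T}$ in case [A3].*

**Proof:** Under [A3] the map $G$ is continuous, so replacing $\mathcal T$ by $\overline{\mathcal T}$ changes neither $\mathcal P$ nor $\Delta$, and puts us in case [A4]. We may therefore apply Proposition 1:

$$K:=G(\mathcal P)=\mathbf{cx}(G(\mathcal T)),\qquad Z^*=\sup\{z\mid(0,z)\in K\}.$$

The hypotheses of either part make (P) feasible. If $y\in\Delta$, the inequality $\int(y'f-\phi)\,d\mu\ge0$ is affine in $G(\mu)$, so it extends from $\mathcal T$ to $\mathcal P$. Applying it to feasible $\mu$ gives $y'q\ge Z^*$. If $Z^*=+\infty$, then $\Delta$ is empty and the bound is not attained, so the duality formula and (b) hold.

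Suppose now that $Z^*$ is finite. The point $(0,Z^*)$ is not interior to the convex set $K-(\{0\}\times[0,\infty))$. A supporting hyperplane gives $(c,\beta)\ne0$ such that

$$\beta\,(z-Z^*)\le c'x\qquad\text{for all }(x,z)\in K.\tag{3}$$

Here $\beta\ge0$, because the inequality persists as $z$ decreases to $-\infty$.

(a) By the Slater condition, the vectors $x$ in (3) fill a neighborhood of $0$. Thus $\beta=0$ would force $c=0$, and we may scale so that $\beta=1$. Put

$$y=\Big(Z^*-\sum_{i=1}^nc_iq_i,\ c_1,\dots,c_n\Big).$$

Then (3) shows that $y\in\Delta$, and $y'q=Z^*$. This proves duality and attainment.

Under [S], whether or not $Z^*$ is finite, replace each constraint on a nondegenerate interval by (2). Comparing coefficients of $t$ gives at most $d+3$ linear equations in $y$ and four positive semidefinite matrices. A constraint at a single point is already linear. Minimizing $y'q$ subject to these conditions is the required SDP.

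(b) If the bound is attained, then $(0,Z^*)=\sum_iw_iG(\tau_i)$ is a finite convex combination with $\tau_i\in\mathcal T$ and $w_i>0$. Each $G(\tau_i)$ satisfies (3), and their average satisfies it with equality. Hence they all lie in the hyperplane $\beta(z-Z^*)=c'x$, which has dimension $n$. By Carathéodory's theorem, $(0,Z^*)$ is a convex combination of at most $n+1$ of them. The same combination of the measures $\tau_i$ lies in $\mathcal P$, is feasible, and has value $Z^*$. $\square$

**Remark 1.** The SDP can be written down in time polynomial in the data of [S]. This reduction is what underlies the efficiency claim of [13], where the program is passed to an interior point method. We add nothing to the complexity analysis of such methods.

**Remark 2.** The Slater condition may be weakened to use the relative interior. Delete, one at a time, any constraint $i\ge1$ whose moment is an affine function of the remaining moments on $\mathcal P$. The feasible set is unchanged, and the ordinary Slater condition then holds. Extend the resulting dual solution by zeros.

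## 4 Limits of the Statement

Both examples in this section use $\Omega=[0,1]$, the class $\mathcal P$ of all probability measures on $\Omega$, and a continuous one-parameter family of point masses. In particular, they satisfy Assumption [B] of [13].

### 4.1 The Closure in Case [A3]

Let $\mathcal T=\{\delta_t\mid0<t<1\}$, $n=1$, $f_1(x)=x$, $q_1=1/2$ and $\phi(x)=x^2$. Assumption [A3] and the Slater condition hold. We have $x^2\le x$ on $\Omega$, with equality only at the endpoints. The unique optimal measure is therefore $(\delta_0+\delta_1)/2$, which is not in $\mathbf{cx}(\mathcal T)$. So the closure in Theorem 1(b) cannot be omitted.

### 4.2 The Meaning of "Semi-Algebraic"

In real algebraic geometry, $\Delta$ would be called semi-algebraic if it is a finite Boolean combination of polynomial inequalities in $y$. The duality formula in Theorem 1(a) holds for every $\Delta$. However, this property alone does not yield an SDP.

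**Proposition 2** *There are bounded Borel functions $f,\phi$ on $[0,1]$ such that, for $\mathcal T=\{\delta_t\mid0\le t\le1\}$:*

(a) *$\Delta$ is semi-algebraic in the sense of real algebraic geometry;*

(b) *no SDP that minimizes $y'q$ subject to constraints independent of $q$, with any number of auxiliary variables, has value $Z^*$ for all $q$ satisfying the Slater condition.*

Appendix A derives this from a theorem of Scheiderer [17]. It plays no role in the proof of Theorem 1.

## 5 Conclusions

Popescu's theorem, in the precise form of Theorem 1, follows from the identity $G(\mathcal P)=\mathbf{cx}(G(\mathcal T))$, with $\mathcal T$ replaced by its closure in case [A3]. One supporting hyperplane gives the dual solution under the Slater condition, and the reduction to $n+1$ generators whenever the bound is attained. These arguments are the same for multivariate distributions and arbitrary generating families. A single real parameter is needed only to write the dual as an SDP.

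## Appendix A. Proof of Proposition 2

Call a linear image of the feasible set of an SDP a *shadow*. Shadows are closed under affine images, affine preimages and polarity (see the introduction of [17]). Scheiderer [17] proves that some compact convex semi-algebraic set $B\subseteq\mathbf R^n$ is not a shadow. After passing to its affine hull and translating, we may assume $0\in\operatorname{int}B$.

Choose a Borel map $\gamma:[0,1]\to B$ with $\gamma(0)=0$ and $\gamma((0,1])=B$. For instance, let $\gamma$ vanish on $[0,1/2)$. On $[1/2,1]$, take a curve filling a cube that contains $B$, followed by the nearest point projection onto $B$. Set $(f_1,\dots,f_n)=\gamma$ and $\phi=\mathbf 1_{\{0\}}$. Then

$$\Delta=\{y\mid y_0\ge1,\ \ y'(1,x)\ge0\ \ \forall\,x\in B\},$$

which is semi-algebraic by the Tarski–Seidenberg theorem. This proves (a).

The Slater condition holds at $q=(1,x)$ exactly when $x\in\operatorname{int}B$. The measures with mass $w$ at $0$ realize exactly the moment vectors in $(1-w)B$. Hence

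$$Z^*=\max\{w\in[0,1]\mid x\in(1-w)B\},$$

and $Z^*\ge1/2$ if and only if $x\in\frac12B$.

Suppose that a shadow $D$ satisfies $Z^*=\inf_{y\in D}y'(1,x)$ for all $x\in\operatorname{int}B$. The set

$$C=\{x\in\mathbf R^n\mid y'(1,x)\ge1/2\ \ \forall\,y\in D\}$$

is an affine preimage of the polar of $D-(3/2,0,\dots,0)$, so it is a shadow. It is convex, and $C\cap\operatorname{int}B=\frac12B$. If $C$ had a point outside $\operatorname{int}B$, the segment from $0$ to that point would lie in $C$ and meet $\operatorname{int}B\setminus\frac12B$, which is impossible. Thus $C=\frac12B$, so $B$ is a shadow. This contradiction proves (b). $\square$
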